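# Optimal and remainder-free expansions of pseudovalues in nonparametric median regression

Claude

*Autonomous unpublished manuscript*

**Summary.** In the model $X_k=\theta(x_k)+\xi_k$, let $\theta$ have Hölder smoothness $\alpha$, and let the noises be independent with zero median and unknown Lipschitz densities that agree at zero. The noises may be asymmetric, heavy-tailed and differently distributed. Belitser (2004) constructed pseudovalues of the form $\theta(x_k)+\varepsilon_k+\mu_k+\nu_k$, with binary $\varepsilon_k$, martingale differences $\mu_k$ and a bias $\nu_k$. We find the smallest possible order of both remainders. With $\rho=n^{-\alpha/(2\alpha+1)}$, it is $E\mu_k^2\asymp\rho$ and $E|\nu_k|\asymp\rho(\rho+n^{-1/3})$. The lower bounds apply to all statistics.

We then show that randomization removes the remainders. For $\alpha>1/2$ we construct pseudovalues which coincide with a Gaussian regression sample, for all $k$ at once, outside an event of probability $O(n^{-(2\alpha-1)/(4\alpha+2)})$. Their variance can be taken arbitrarily close to that of $\varepsilon_k$. This probability is optimal up to a factor $(\log n)^2$, and no such construction exists for $\alpha\le1/2$.

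*AMS subject classifications.* Primary: 62G20, 62G35; secondary: 62B15.

*Key words and phrases:* asymptotic expansion, lower bounds, nonparametric median, pseudovalues, Skorokhod embedding.

## 1 Introduction

A signal $\theta$ on $[0,1]$ is observed in noise,
$$X_k=\theta(x_k)+\xi_k,\qquad k=0,1,\dots,n. \tag{1}$$
The $\xi_k$ are independent and have unknown densities $f_k$. Their joint law $f_\xi$ ranges over the class $\mathcal P_\xi$ defined by three conditions.

P1. Every $f_k$ has median zero, and $f_k(0)=f_*$ does not depend on $k$. The value $f_*$ is unknown.

P2. $0<p\le f_k\le M_\xi$ on $[-\delta,\delta]$.

P3. Every $f_k$ is Lipschitz with constant $L_\xi$.

The design satisfies two conditions.

D1. $0=x_0\le x_1\le\dots\le x_n=1$.

D2. $x_{k+1}-x_k\le D/n$.

Let $\alpha=r+\beta_0$ with an integer $r\ge0$ and $0<\beta_0\le1$. The signal belongs to
$$\mathcal H_\alpha=\big\{\theta:\ |\theta^{(l)}(0)|\le H',\ l\le r;\ \ |\theta^{(r)}(u)-\theta^{(r)}(v)|\le L'|u-v|^{\beta_0}\big\}.$$
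Write $\theta_k=\theta(x_k)$, $\mathcal A_k=\sigma(\xi_0,\dots,\xi_k)$, $\beta=\min\{\alpha,1\}$ and $\varepsilon_k=\operatorname{sign}(\xi_k)/(2f_*)$.

Pseudovalues for nonparametric problems go back to Korostelev [14], and to Belitser and Korostelev [3], who took $f_*$ to be known. Belitser [2] removed that assumption, using the recursive estimator studied by Belitser and van de Geer [4]. Theorem 2 of [2] gives statistics
$$Y_k=\theta_k+\varepsilon_k+\mu_k+\nu_k, \tag{2}$$
where $\{\mu_k\}$ is a martingale difference and, for $k\ge\epsilon n$,
$$E\mu_k^2\le Cn^{-\beta/(2\beta+1)}\log n,\qquad E|\nu_k|\le Cn^{-2\beta/(2\beta+1)}(\log n)^2. \tag{3}$$
The same one-step correction appears in recent work on conditional quantiles, with upper bounds in which products of preliminary errors occur; see Kallus and Oprescu [13] and Liu and Zhang [16]. Balakrishnan, Kennedy and Wasserman [1] prove lower bounds of product form in a different problem, structure-agnostic estimation of functionals.

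Another line of work approximates (1) by Gaussian regression in total variation. Grama and Nussbaum [11, 12] do this for $\alpha>1/2$ when the observations come from a known regular family. For unknown noise, the closest results we know are those of Brown, Cai and Zhou [6] and Cai and Zhou [8], based on medians of bins. The approximation in [8] requires $\alpha>3/4$, identically distributed noises whose density satisfies $|f(u)-f(0)|\le Cu^2$ near zero, and an exponential moment condition on likelihood ratios.

We obtain two improvements of (3), both over the whole class $\mathcal P_\xi$. First, Theorems 1 and 2 determine the optimal remainders in (2):

| | $E\mu_k^2$ | $E\lvert\nu_k\rvert$ |
|---|---|---|
| $\alpha\le1$ | $n^{-\alpha/(2\alpha+1)}$ | $n^{-2\alpha/(2\alpha+1)}$ |
| $\alpha\ge1$ | $n^{-\alpha/(2\alpha+1)}$ | $n^{-(5\alpha+1)/(6\alpha+3)}$ |

The logarithms in (3) disappear, and both exponents improve for every $\alpha>1$. The upper bounds follow the scheme of [2] with a better preliminary estimator. The main point is that no statistic can do better.

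Second, Theorems 3 and 4 show that an expansion with Gaussian noise and no remainder exists if and only if $\alpha>1/2$, and they identify the exponent of its error probability. Compared with [8], the smoothness threshold falls from $3/4$ to $1/2$ and the three noise assumptions just listed are not needed. We pay with an arbitrarily small increase of the variance, and we do not treat the unbounded losses covered in [8].

## 2 A preliminary polynomial estimator

Throughout, $n$ is large enough, and $c,C$ are positive constants that do not depend on $n,k,\theta,f_\xi$. Put
$$\rho=n^{-\alpha/(2\alpha+1)},\qquad h=1/\lceil n^{1/(2\alpha+1)}\rceil .$$
Then $h^\alpha\le\rho\le(2h)^\alpha$ and $\rho^{-2}/2\le nh\le\rho^{-2}$.

We use a polynomial version of the median fit of Brown and Mood [5]. Fix an integer $q\ge1$ and an interval $I=[z,z+h]\subset[0,1]$, and set
$$I_j=z+\frac{h}{2r+2}\,[2j,2j+1],\qquad j=0,\dots,r.$$
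Let $\operatorname{med}_j$ denote the lower sample median over the indices $i$ that are divisible by $q$ and have $x_i\in I_j$. Define $\hat P_{I,q}$ as a minimizer of
$$\max_{0\le j\le r}\big|\operatorname{med}_j\big(X_i-P(x_i)\big)\big|$$
over the polynomials $P(x)=\sum_{l\le r}c_l(x-z)^l$ with $|c_l|\le(r+1)H'+L'$. Ties are broken lexicographically. Both $\hat P_{I,q}$ and its derivative are bounded on $I$ by a constant.

**Proposition 1** *For every $s\ge1$, $\ E\sup_I|\hat P_{I,q}-\theta|^s\le C_{s,q}\,\rho^s$.*

This rate is classical for local polynomial quantile estimators; see Chaudhuri [9]. We include a short proof because we need all moments, uniformly over $\mathcal P_\xi$.

## 3 Pseudovalues

For $x_k\ge h$ let $\hat\theta_k=\hat P_{[x_k-h,x_k],1}(x_k)$. All the intervals $I_j$ lie strictly to the left of $x_k$, so $\hat\theta_k$ is $\mathcal A_{k-1}$-measurable.

For $k\in K_n=\{k:x_k\ge2h\}$, let $N_k$ be the number of indices $i<k$ with $x_i\ge h$, and let $w_k=N_k^{-1/3}$. Define
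$$A_k=\frac1{2w_kN_k}\sum_{i<k,\ x_i\ge h}\mathbf 1\{|X_i-\hat\theta_i|\le w_k\},\qquad \hat f_k=\max\{A_k,p\},$$
$$Y_k=\hat\theta_k+\frac{\operatorname{sign}(X_k-\hat\theta_k)}{2\hat f_k}.$$
As in [2], $Y_k$ uses only $X_0,\dots,X_k$.

**Theorem 1** *Let $\alpha>0$. For $k\in K_n$, expansion (2) holds with a martingale difference $\{\mu_k\}$ with respect to $\{\mathcal A_k\}$, and*
$$E\mu_k^2\le C\rho,\qquad E|\nu_k|\le C\rho\big(\rho+(nx_k)^{-1/3}\big),$$
*uniformly over $\theta\in\mathcal H_\alpha$ and $f_\xi\in\mathcal P_\xi$.*

**Remark 1** For $x_k\ge\epsilon$ these are the rates in the table. For any design satisfying D1 and D2, the $\theta_k$ are also the values at $k/n$ of a function in a fixed Hölder ball of smoothness $\beta$. Applying the theorem to that function gives (3) without logarithms for all $k\ge\epsilon n$.

For the lower bounds we assume
$$x_k=k/n,\qquad p<M_\xi,\qquad 2p\delta+p^2/L_\xi<1. \tag{4}$$
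The class $\mathcal P_\xi$ is empty unless the two inequalities hold with $\le$, so they exclude only degenerate classes.

**Theorem 2** *Assume (4). Let $0\le k\le n$ and let $Y$ be any function of $X_0,\dots,X_n$. Suppose that for every $(\theta,f_\xi)$ we have a decomposition $Y=\theta_k+\varepsilon_k+\mu+\nu$, where $\mu$ is $\mathcal A_k$-measurable and $E[\mu|\mathcal A_{k-1}]=0$. Then*
$$\sup E|\nu|\ge c\rho(\rho+n^{-1/3}),\qquad \sup\big(E\mu^2+E|\nu|\big)\ge c\rho,$$
*where the suprema are over $\mathcal H_\alpha\times\mathcal P_\xi$.*

The second bound has to involve $\nu$, because $\mu$ can always be absorbed into $\nu$. It shows that $E\mu^2$ cannot be of smaller order than $\rho$ once $E|\nu|=o(\rho)$.

We next construct randomized pseudovalues, in which each sign is replaced by a piece of Brownian path. Fix $\sigma>0$ and $\eta>0$. Put $\ell_-=1+\eta/2$ and $\ell_+=\ell_-+2\sigma M_\xi$. Choose an integer $q$ so large that $\lambda=1-3/q$ satisfies $\lambda\ell_-^2>1$. Let $\mathcal W$ be the set of integers $k\ge0$ whose residue modulo $q$ is not $0$, $1$ or $2$.

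*Signs.* Divide $[0,1]$ into $1/h$ cells of length $h$, and let $\bar\theta_k=\hat P_{I,q}(x_k)$, where $I$ is the leftmost cell containing $x_k$. For $k\in\mathcal W$ with $k\le n$, put $s_k=\operatorname{sign}(X_k-\bar\theta_k)$. For $k\in\mathcal W$ with $k>n$, let the $s_k$ be independent fair signs.

*Levels.* Divide $\{0,\dots,n\}$ into groups $G$ of consecutive integers with $\rho^{-2}\le|G|\le3\rho^{-2}$. With $G'=\{i\in G:i\equiv1\bmod q\}$, set
$$A_G=\frac1{2\rho|G'|}\sum_{i\in G'}\mathbf 1\{|X_i-\bar\theta_i|\le\rho\}. \tag{5}$$
For $k\in G$, let $\ell_k=\ell_G$ be the point of $[\ell_-,\ell_+]$ nearest to $2\sigma A_G$. For $k>n$, let $\ell_k=\ell_-$.

*Embedding.* Take an independent standard Brownian motion $B$. Starting from $T_0=0$ and $\kappa_0=-1$, define
$$\kappa_i=\min\{k\in\mathcal W:\ k>\kappa_{i-1},\ k\ge T_{i-1}\},$$
$$T_i=\inf\{t>T_{i-1}:\ |B(t)-B(T_{i-1})|=\ell_{\kappa_i}\}.$$
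Let $e_i$ be the sign of $B(T_i)-B(T_{i-1})$. Reflect the $i$-th piece of the path, if necessary, so that it ends on the side $s_{\kappa_i}$. That is, let $\tilde B(0)=0$ and $d\tilde B=s_{\kappa_i}e_i\,dB$ on $(T_{i-1},T_i]$. Finally, put
$$V_k=\tilde B(k+1)-\tilde B(k),\qquad Y_k^*=\bar\theta_k+\sigma V_k,\qquad k=0,\dots,n.$$

Write $Q_{\theta,\sigma}$ for the law of $(\theta_k+\sigma Z_k)_{k\le n}$ with independent standard normal $Z_k$, and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 3** *Let $\alpha>1/2$. Uniformly over $\theta\in\mathcal H_\alpha$ and over $f_\xi\in\mathcal P_\xi$ with $2\sigma f_*\ge1+\eta$,*
$$\mathrm{TV}\big(\mathcal L(Y^*),Q_{\theta,\sigma}\big)\le C\sqrt n\,\rho^2=Cn^{-(2\alpha-1)/(4\alpha+2)} .$$
*Equivalently, on an extension of the probability space there are independent standard normal $Z_k$ such that, with probability at least $1-C\sqrt n\rho^2$,*
$$Y_k^*=\theta_k+\sigma Z_k\quad\text{for all }k=0,\dots,n.$$

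**Remark 2** Any $\sigma>1/(2p)$ serves the whole class. One can also adapt to $f_*$. Compute (5) with $G'$ replaced by all indices congruent to $2$ modulo $q$, project the result onto $[p,M_\xi]$ to get $\hat f$, and take $\sigma=(1+2\eta)/(2\hat f)$. We check below that the last assertion of Theorem 3 then holds over all of $\mathcal P_\xi$, with the $Z_k$ independent of $\sigma$. Moreover, $1+\eta\le2\sigma f_*\le1+3\eta$ with probability $1-O(\sqrt n\rho^2)$. So the Gaussian noise has a known variance, close to that of $\varepsilon_k$.

To state the converse, define
$$\Delta_n(\sigma)=\inf_{Y}\ \sup_{\mathcal H_\alpha\times\mathcal P_\xi}\mathrm{TV}\big(\mathcal L(Y),Q_{\theta,\sigma}\big),$$
where the infimum is over all randomized statistics with values in $\mathbb R^{n+1}$.

**Theorem 4** *Assume (4) and fix $\sigma>0$.*

*(i) If $\alpha>1/2$, then $\Delta_n(\sigma)\ge c\,n^{-(2\alpha-1)/(4\alpha+2)}(\log n)^{-2}$.*

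*(ii) If $\alpha\le1/2$ or $\sigma<1/(2p)$, then $\liminf_n\Delta_n(\sigma)>0$.*

**Remark 3** We do not close the logarithmic gap or settle the case $\sigma=1/(2p)$. The lower bounds use the freedom of the $f_k$ to vary with $k$. They are not claimed for the subclass of identically distributed noises.

Theorem 3 rests on the two lemmas below. Skorokhod embedding was used to compare experiments by Grama and Neumann [10]. Here the slack $\lambda\ell_-^2>1$ keeps the index $\kappa_i$ within a stochastically bounded distance of the time $T_i$, and the Kullback–Leibler divergence of the whole path can be computed exactly.

**Lemma 1** *In the embedding, let the levels $\ell_k\in[\ell_-,\ell_+]$ be nonrandom, and let the signs $s_k$ be independent with means $m_k$. Let $b_k$, $k\ge0$, be real numbers, and suppose $m_k=b_k=0$ for $k>n$. Then*
$$\mathrm{KL}\big(\mathcal L(V)\,\|\,N((b_k)_{k\le n},\mathrm{Id})\big)\le C\sum_{k\in\mathcal W}\big[m_k^4+(m_k-\ell_kb_k)^2\big]+C\sum_{k\ge0}(b_{k+1}-b_k)^2,$$
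*where $C$ depends only on $q,\ell_-,\ell_+$.*

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 2** *If $U$ is independent of a standard normal $Z$, then $H^2(\mathcal L(U+Z),\mathcal L(Z))\le C\big((EU)^2+EU^4\big)$.*

As an illustration, take any test or confidence band designed for Gaussian regression with known variance $\sigma^2$, and apply it to $Y^*$. By Theorem 3, its level, power or coverage changes by at most $C\sqrt n\rho^2$. The same holds for the risk of any procedure, linear or not, under a loss with values in $[0,1]$. No remainder terms have to be checked.

## 4 Proofs

By P3, every $f_k$ is bounded by $L_\xi^{1/2}$. By P1 and P3, for real $d$ and $w>0$,
$$|E\operatorname{sign}(\xi_k+d)-2f_*d|\le L_\xi d^2, \tag{6}$$
$$\Big|\frac{P(|\xi_k+d|\le w)}{2w}-f_*\Big|\le L_\xi(|d|+w). \tag{7}$$

**Proof of Proposition 1.** Write $\hat P=\hat P_{I,q}$. Let $T$ be the Taylor polynomial of $\theta$ at $z$ of degree $r$. It is among the competing polynomials, and $|\theta-T|\le L'\rho$ on $I$. Put $\zeta=\max_j|\operatorname{med}_j(\xi_i)|$.

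The median is monotone and commutes with shifts. So the criterion is at most $\zeta+L'\rho$ at $T$, and hence at $\hat P$. It follows that
$$\big|\operatorname{med}_j\big(\xi_i+(T-\hat P)(x_i)\big)\big|\le\zeta+2L'\rho .$$
The difference between this median and $\operatorname{med}_j(\xi_i)$ lies between the minimum and the maximum of $T-\hat P$ on $I_j$. Thus some $y_j\in I_j$ satisfies $|(T-\hat P)(y_j)|\le2\zeta+2L'\rho$.

The $r+1$ points $y_j$ are at least $h/(2r+2)$ apart. Lagrange interpolation and the boundedness of $\hat P$ and $\theta$ give
$$\sup_I|\hat P-\theta|\le C(\min\{\zeta,\delta\}+\rho).$$
By D1 and D2, each median involves at least $cnh$ observations. By P1, P2 and Hoeffding's inequality, $P(\zeta>t)\le C\exp(-ct^2/\rho^2)$ for $0<t\le\delta$. Integration completes the proof. □

**Proof of Theorem 1.** Put $d_i=\theta_i-\hat\theta_i$. By D2, $N_k\ge n(x_k-h)/D-1\ge cnx_k\ge c\rho^{-2}$.

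Subtract from the $i$-th indicator in $A_k$ its conditional mean given $\mathcal A_{i-1}$. The resulting martingale differences have variances at most $Cw_k$, and the conditional means are controlled by (7). Since $f_*\ge p$, Proposition 1 yields
$$E(\hat f_k-f_*)^2\le E(A_k-f_*)^2\le C\Big(\frac1{N_kw_k}+w_k^2+\rho^2\Big)\le C\big(N_k^{-2/3}+\rho^2\big). \tag{8}$$

Set $\nu_k=E[Y_k|\mathcal A_{k-1}]-\theta_k$ and $\mu_k=Y_k-\theta_k-\varepsilon_k-\nu_k$. By (6),
$$|\nu_k|\le\frac{|d_k|\,|\hat f_k-f_*|}{p}+\frac{L_\xi d_k^2}{2p}.$$
The Cauchy–Schwarz inequality and (8) give the bound for $E|\nu_k|$.

The variable $\mu_k$ is $\operatorname{sign}(\xi_k+d_k)/(2\hat f_k)-\varepsilon_k$ minus its conditional mean given $\mathcal A_{k-1}$. So it is a martingale difference, and
$$E\mu_k^2\le CP(|\xi_k|\le|d_k|)+CE(\hat f_k-f_*)^2\le C\rho .\qquad\square$$

**Proof of Lemma 1.** *Step 1: an identity for the divergence.* Let $\zeta_i$ be the path $e_i(B(T_{i-1}+t)-B(T_{i-1}))$, $0\le t\le T_i-T_{i-1}$, and let $\zeta=(\zeta_i)$. All the $T_i$ and $\kappa_i$ are functions of $\zeta$.

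By the strong Markov property and symmetry, the $e_i$ are independent fair signs, independent of $\zeta$. By scaling, $\tau_i=(T_i-T_{i-1})/\ell_{\kappa_i}^2$ is independent of the past at time $T_{i-1}$ and is distributed as the exit time from $[-1,1]$. In particular $E\tau_i=1$ and $T_i\to\infty$.

The path $\tilde B$ has the same $\zeta$ as $B$, and its signs are $s_{\kappa_i}$. The $\kappa_i$ are distinct. Hence the law $P$ of $\tilde B$ has density $\prod_i(1+m_{\kappa_i}e_i)$ with respect to Wiener measure $R$. Only the first $n+1$ factors can differ from one.

Let $b(t)=b_{\lfloor t\rfloor}$, and let $Q$ be the law of Brownian motion with drift $b$. Then $\log(dQ/dR)=\int b\,dB-\frac12\int b^2dt$, where $B$ now denotes the coordinate process. For $t\in[T_{i-1},T_i)$ put $\kappa(t)=\kappa_i$ and $a(t)=m_{\kappa_i}/\ell_{\kappa_i}$. Functions of $\zeta$ have the same expectation under $P$ and $R$, which we denote by $E$.

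Since $e_i\int_{T_{i-1}}^{T_i}b\,dB$ is a function of $\zeta$, conditioning on $\zeta$ and then using the Itô isometry gives
$$E_P\int b\,dB=\sum_{i\le n+1}E_R\Big[\frac{m_{\kappa_i}}{\ell_{\kappa_i}}\big(B(T_i)-B(T_{i-1})\big)\int_{T_{i-1}}^{T_i}b\,dB\Big]=E\int ab\,dt .$$
Also $E\int a^2dt=E\sum_im_{\kappa_i}^2$, and $E_P\log(dP/dR)=E\sum_i\Psi(m_{\kappa_i})$ with $\Psi(m)=\sum_{j\ge1}m^{2j}/(2j(2j-1))$. Therefore
$$\mathrm{KL}(P\|Q)=E\sum_i\Big(\Psi(m_{\kappa_i})-\frac{m_{\kappa_i}^2}2\Big)+\frac12E\int(a-b)^2dt. \tag{9}$$

The first term is at most $\sum_{\mathcal W}m_k^4$. Furthermore,
$$E\int(a(t)-b_{\kappa(t)})^2dt=E\sum_i(m_{\kappa_i}-\ell_{\kappa_i}b_{\kappa_i})^2\le\sum_{k\in\mathcal W}(m_k-\ell_kb_k)^2 .$$
Passing from the path to $V$ cannot increase the divergence. So it remains to prove
$$E\int(b_{\kappa(t)}-b_{\lfloor t\rfloor})^2dt\le C\sum_k(b_{k+1}-b_k)^2. \tag{10}$$

*Step 2: the lag.* We claim that, for all $t\ge0$ and integers $d\ge1$,
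$$P(|\kappa(t)-t|\ge d)\le Ce^{-cd}. \tag{11}$$
Let $i$ be the index with $T_{i-1}\le t<T_i$.

If $\kappa_i\le t-d$, then $T_{i-1}\le t-d$. So the $d$ unit increments of $B$ in $[t-d,t]$ are all at most $2\ell_+$ in modulus. Under $R$ this has probability at most $e^{-cd}$.

Suppose that $\kappa_i\ge t+d$. Let $j\le i$ be the last index for which $\kappa_j$ is the first element of $\mathcal W$ in $[T_{j-1},\infty)$. Such an index exists, since $j=1$ qualifies. With $u=\lfloor T_{j-1}\rfloor$ we have $\kappa_j\le u+5$, and $\kappa_j,\dots,\kappa_i$ are consecutive elements of $\mathcal W$. Hence
$$i-j\ge\lambda(\kappa_i-\kappa_j)-3\ge\lambda(t-u+d)-8,$$
and at least this many complete pieces lie in $[u,t]$.

Now fix an integer $u\le t$. The $\tau$'s of the pieces that start at or after $u$ are independent copies of $\tau_1$. Choose $\omega\in(1/(\lambda\ell_-^2),1)$, and then $y>0$ so small that $Ee^{-y\tau_1}\le e^{-\omega y}$. By Markov's inequality, the probability that so many pieces fit into $[u,t]$ is at most
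$$\exp\big\{y(t-u)/\ell_-^2-\omega y(\lambda(t-u+d)-8)\big\}\le Ce^{-c(t-u)-cd}.$$
Summing over $u$ proves (11).

Finally, put $\Lambda=|\kappa(t)-\lfloor t\rfloor|$. By the Cauchy–Schwarz inequality and (11),
$$E(b_{\kappa(t)}-b_{\lfloor t\rfloor})^2\le\sum_k(b_{k+1}-b_k)^2E\big[\Lambda\mathbf 1\{\Lambda\ge|k-\lfloor t\rfloor|\}\big]\le C\sum_k(b_{k+1}-b_k)^2e^{-c|k-t|}.$$
Integration in $t$ gives (10). □

**Proof of Lemma 2.** Let $U'=U\mathbf 1\{|U|\le1\}$. The squared Hellinger distance between the laws of $U+Z$ and $U'+Z$ is at most $2P(|U|>1)\le2EU^4$.

Let $U''$ be an independent copy of $U'$. The $\chi^2$-divergence of $\mathcal L(U'+Z)$ from $\mathcal L(Z)$ is
$$Ee^{U'U''}-1\le(EU')^2+(EU'^2)^2,$$
because $e^x\le1+x+x^2$ on $[-1,1]$. Now use $|EU'|\le|EU|+EU^2$, the inequality $H^2\le\chi^2$ and the triangle inequality for $H$. □

**Proof of Theorem 3.** Let $\mathcal G$ be generated by the $X_i$ with $i\equiv0$ or $2\bmod q$. Put $d_k=\theta_k-\bar\theta_k$. These variables are $\mathcal G$-measurable and bounded, and $E|d_k|^s\le C_s\rho^s$. With new independent standard normal $Z_k$, define
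$$U_G=\frac{2\sigma f_*}{\ell_G}-1,\qquad \tilde Y_k=\theta_k+U_Gd_k+\sigma Z_k\quad(k\in G).$$

*Step 1: from $Y^*$ to $\tilde Y$.* Condition on all $X_i$ with $i\notin\mathcal W$. The levels are then fixed and the signs are independent. Apply Lemma 1 with $b_k=2f_*d_k/\ell_k$ for $k\le n$, and note that $\bar\theta_k+\sigma b_k=\theta_k+U_Gd_k$. By (6),
$$m_k^4+(m_k-\ell_kb_k)^2\le Cd_k^4 .$$

If $k$ and $k+1$ share both a cell and a group, then $|b_{k+1}-b_k|\le Cn^{-\beta}\le C\rho^2$, because $\alpha>1/2$. There are at most $Cn\rho^2$ other indices $k\le n$. For these we use $|b_{k+1}-b_k|\le C(|d_k|+|d_{k+1}|)$, with $d_{n+1}=0$.

The bound of Lemma 1 therefore has expectation at most $Cn\rho^4$. By Pinsker's and Jensen's inequalities,
$$E\,\mathrm{TV}\big(\mathcal L(Y^*|\mathcal G),\mathcal L(\tilde Y|\mathcal G)\big)\le C\sqrt n\rho^2. \tag{12}$$

*Step 2: removing $U_Gd_k$.* Put $z_G=\rho+|G'|^{-1}\sum_{i\in G'}|d_i|$, so that $\rho\le z_G\le C$. By (7), $|E[A_G|\mathcal G]-f_*|\le L_\xi z_G$.

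Given $\mathcal G$, the indicators in (5) are independent with means at most $C\rho$, and there are at least $c\rho^{-2}$ of them. So the conditional second and fourth central moments of $A_G$ are at most $C\rho$ and $C\rho^2$.

The point $2\sigma f_*$ lies in $[\ell_-+\eta/2,\ell_+-1]$. Hence $U_G$ is bounded, and it equals $f_*/A_G-1$ when $|A_G-f_*|\le c$. Consequently, for all values of $A_G$,
$$|U_G|\le C|A_G-f_*|,\qquad |U_G+(A_G-f_*)/f_*|\le C(A_G-f_*)^2 .$$
It follows that $|E[U_G|\mathcal G]|\le Cz_G$ and $E[U_G^4|\mathcal G]\le Cz_G^2$.

Given $\mathcal G$, the vectors $(\tilde Y_k)_{k\in G}$ are independent for different groups. Each differs from its Gaussian target by a random shift in the fixed direction $(d_k)_{k\in G}$. Put $v_G^2=\sigma^{-2}\sum_{k\in G}d_k^2$. Lemma 2, applied to $v_GU_G$, and the subadditivity of $H^2$ give
$$H^2\big(\mathcal L(\tilde Y|\mathcal G),Q_{\theta,\sigma}\big)\le C\sum_G(v_G^2+v_G^4)z_G^2 .$$
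By Proposition 1, all moments of $v_G$ and of $z_G/\rho$ are bounded. There are at most $Cn\rho^2$ groups, so the right side has expectation at most $Cn\rho^4$.

Together with $\mathrm{TV}\le H$ and (12), this proves the first assertion. The second follows by maximal coupling.

For Remark 2, the computation leading to (8) gives $E(\hat f-f_*)^2\le C(\rho^2+(n\rho)^{-1})\le C\sqrt n\rho^2$. So the event $\{1+\eta\le2\sigma f_*\le1+3\eta\}$ fails with probability at most $C\sqrt n\rho^2$. The variable $\sigma$ is $\mathcal G$-measurable and lies in a fixed compact subset of $(0,\infty)$. On this event the conditional bounds of Steps 1 and 2 therefore apply with uniform constants, which proves the remark. □

**Hypotheses for the lower bounds.** Assume (4). Choose $c_0\in(p,M_\xi)$ and $L_0<L_\xi$ with $2c_0\delta+c_0^2/L_0<1$. The value $c_0$ can be taken arbitrarily close to $p$. Let $g$ be the even trapezoidal density with height $c_0$ and slopes $\pm L_0$. It is constant on a neighbourhood of $[-\delta,\delta]$.

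Let $\psi$ be an odd Lipschitz function that vanishes near zero, with $|\psi|\le Cg$ and $\int_0^\infty\psi=c_0$. Put $\mathcal I=\int\psi^2/g$. For small $|a|$, the density $g+a\psi$ has median $a$ and takes the value $c_0$ there.

Fix an even $C^\infty$ function $\varphi$ with $0\le\varphi\le1$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. For an integer $2\le J\le1+\log n$, put $W(y)=\sum_{t=0}^J(-1)^{t+1}\varphi(y-t)$. For a small constant $\gamma>0$, for $t\in\{0,\dots,J\}$ and for $0<a\le\rho/J$, define
$$g_{a,t}(y)=g(y)+ta\psi(y)+c_0\gamma aW'(y/a),\qquad g_{0,t}=g .$$
For small $\gamma$ and large $n$, these are $L_\xi$-Lipschitz densities with values in $[p,M_\xi]$ on a fixed neighbourhood of $[-\delta,\delta]$.

Near zero, the distribution function of $g_{a,t}$ is $\frac12+c_0\big(y-ta+\gamma a^2W(y/a)\big)$. Hence its median is
$$ta+(-1)^t\gamma a^2, \tag{13}$$
and its value at the median is exactly $c_0$. Thus the density is affine in $t$, while the median is not. Since $\psi$ and $W'(\cdot/a)$ have disjoint supports,
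$$g_{a,t}/g_{a,0}=1+ta\psi/g, \tag{14}$$
and $\psi/g$ has mean $0$ and variance $\mathcal I$ under $g_{a,0}$.

For $z\in[0,1]$ let $a_z(x)=c_1\rho J^{-1}\varphi((x-z)/h)$, where $c_1>0$ is a small constant. To *place the label $t$ at $z$* means to give $X_i$ the density $g_{a_z(x_i),t}$ whenever $|x_i-z|<h/2$. Observations not affected by any label have density $g$.

If labels $t_z$ are placed at points at least $h$ apart, we obtain model (1) with $f_\xi\in\mathcal P_\xi$, $f_*=c_0$ and
$$\theta=\sum_z\big(t_za_z+(-1)^{t_z}\gamma a_z^2\big).$$
This signal consists of disjoint smooth bumps of width $h$ and height $O(c_1h^\alpha)$, so it belongs to $\mathcal H_\alpha$ for small $c_1$. Also,
$$\mathcal IJ^2\sum_ia_z(x_i)^2\le2\mathcal Ic_1^2 . \tag{15}$$

**Proof of Theorem 2.** We may assume $\sup E|\nu|<\infty$. Let $X'=(X_i)_{i\ne k}$. The noises are independent and $\mu$ is $\mathcal A_k$-measurable, so $E[\varepsilon_k+\mu|X']=0$. Thus $E|\nu|\ge E\big|E[Y|X']-\theta_k\big|$.

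Consider at most four hypotheses, indexed by $\omega$, under which $X'$ has law $P'_\omega$ and $X_k$ has density $g^\omega$. Suppose that all $P'_\omega$ are within total variation $1/6$ of one of them, so that $\int\min_\omega dP'_\omega\ge1/2$. Suppose also that $\sum\lambda_\omega g^\omega=0$ for some numbers $\lambda_\omega$. Then $\sum\lambda_\omega E_\omega[Y|X']=0$ almost everywhere for the measure $\min_\omega dP'_\omega$. Integrating against this measure gives
$$\sum_\omega|\lambda_\omega|\,E_\omega|\nu|\ge\frac12\Big|\sum_\omega\lambda_\omega\theta^\omega_k\Big|. \tag{16}$$
From now on take $J=2$ and $z=x_k$, and write $a_i=a_z(x_i)$ and $a=a_k=c_1\rho/2$.

*The term $\rho^2$.* Place the label $t=0$, $1$ or $2$ at $z$. By (14) and (15), the $\chi^2$-divergences from the hypothesis $t=0$ are at most $\exp(2\mathcal Ic_1^2)-1$. So (16) applies for small $c_1$, with coefficients $(1,-2,1)$. By (13), its right side is $2\gamma a^2$. Hence $\sup E|\nu|\ge c\rho^2$.

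*The term $\rho n^{-1/3}$.* Put $b=n^{-1/3}$. Only the case $\rho\le b$ needs an argument. The function $w(y)=2\varphi(y/4)-\varphi(y/8)$ is even, has integral zero and equals $1$ on $[-1,1]$. For $t,u\in\{0,1\}$, give every $X_i$ the density
$$g(y)+ta_i\psi(y)+u\gamma b\,w(y/b).$$
Its median is $c_0ta_i/(c_0+u\gamma b)\in[0,b]$. Its value at the median is $c_0+u\gamma b$, which does not depend on $i$. For small $\gamma$, all four hypotheses therefore belong to $\mathcal H_\alpha\times\mathcal P_\xi$.

Their $\chi^2$-divergences from the hypothesis $t=u=0$ are at most $\exp\{C(c_1^2+\gamma^2nb^3)\}-1$, which is small for small $c_1$ and $\gamma$. Apply (16) with coefficients $(-1)^{t+u}$. Its right side is $a\gamma b/(2(c_0+\gamma b))\ge c\rho n^{-1/3}$. This proves the first bound.

*The martingale term.* Return to the labels $t=0$ and $t=1$. The event $\{\gamma a^2<X_k<a-\gamma a^2\}$ has mass at least $ca$ under the minimum of the two joint laws. On this event, $\theta_k+\varepsilon_k$ equals $\gamma a^2+1/(2c_0)$ under the first hypothesis and $a-\gamma a^2-1/(2c_0)$ under the second.

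So $Y$ is at distance at least $1/(4c_0)$ from one of these two values. Under one of the hypotheses, therefore, $P(|\mu+\nu|\ge1/(4c_0))\ge c\rho$. By Markov's inequality, this probability is at most $C(E\mu^2+E|\nu|)$. □

**Proof of Theorem 4.** (i) We use priors with matching moments, as in Lepski, Nemirovski and Spokoiny [15]. Take $J=\lceil\log n\rceil$ and
$$\pi_\pm(t)=2^{-J}\binom Jt\big(1\pm(-1)^t\big),\qquad t=0,\dots,J.$$
These laws have equal moments of all orders below $J$. Place independent labels with law $\pi_\pm$ at the centres $z$ of the $1/h$ cells. Let $\bar P_\pm$ be the resulting laws of the data, and let $\bar Q_\pm$ be the corresponding mixtures of the $Q_{\theta,\sigma}$. Then
$$\mathrm{TV}(\bar Q_+,\bar Q_-)\le2\Delta_n(\sigma)+\mathrm{TV}(\bar P_+,\bar P_-). \tag{17}$$

Within one cell, (14) shows that the likelihood ratio of label $t$ to label $0$ is $\sum_jt^jS_j$. Here $S_j$ is the $j$-th elementary symmetric polynomial in the variables $a_z(x_i)(\psi/g)(X_i)$. Under label $0$, the $S_j$ are orthogonal and $ES_j^2\le(\mathcal I\sum_ia_z(x_i)^2)^j/j!$.

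Take $2\mathcal Ic_1^2\le1$. By (15), the squared $L^1$-distance between the two mixtures in a cell is at most $\sum_{j\ge J}J^{2j}ES_j^2\le2/J!$. Thus
$$\mathrm{TV}(\bar P_+,\bar P_-)\le h^{-1}(J!)^{-1/2}=o(1/n).$$

To separate $\bar Q_+$ from $\bar Q_-$, put
$$v_z=\frac1{2\sqrt n}\sum_ia_z(x_i)\le\frac{C\sqrt h}J,\qquad \Gamma=\frac\gamma{\sqrt n}\sum_{z,i}a_z(x_i)^2\asymp\frac{\sqrt n\rho^2}{J^2}.$$
Under $\pi_\pm$ we have $(-1)^t=\pm1$. So the expectation of $\exp(\mathrm in^{-1/2}\sum_kY_k)$ under $\bar Q_\pm$ is
$$e^{\pm\mathrm i\Gamma}\,e^{-\sigma^2(n+1)/(2n)}\prod_ze^{\mathrm iJv_z}(\cos v_z)^J\big(1\pm(-\mathrm i\tan v_z)^J\big).$$
Here $\prod_z(\cos v_z)^J\ge c$ and $\sum_z|\tan v_z|^J=o(1/n)$. Hence $\mathrm{TV}(\bar Q_+,\bar Q_-)\ge c\sin\Gamma-o(1/n)$. Since $\Gamma\to0$ and $n\Gamma\to\infty$, assertion (i) follows from (17).

(ii) Suppose that, along a subsequence, some randomized statistics $Y$ have worst-case total variation error tending to zero.

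First let $\alpha\le1/2$. Signals that oscillate at the scale of the design were used in this context by Brown and Zhang [7]. Take independent fair signs $\omega_k$, and let $\theta$ interpolate linearly the values $\theta_k=\epsilon\omega_kn^{-1/2}$, where $\epsilon=L'/2$. Then $\theta\in\mathcal H_\alpha$. Give $X_k$ the density $g+\theta_k\psi$.

Given $(X,Y)$, the $\omega_k$ are independent with means $r_k=\epsilon n^{-1/2}(\psi/g)(X_k)=O(n^{-1/2})$. Fix $y>0$ and put $S=n^{-1/2}\sum_k\omega_k\mathbf 1\{Y_k>y\}$. Then
$$E[e^{\mathrm iS}|X,Y]=\prod_{k:Y_k>y}\big(\cos n^{-1/2}+\mathrm ir_k\sin n^{-1/2}\big).$$
Each factor has modulus at most one and argument $O(1/n)$. Therefore
$$E\sin S\le\frac C{n+1}\,E\,\#\{k:Y_k>y\},$$
with $C$ independent of $y$.

Both sides are expectations of bounded functions of $(\omega,Y)$. Up to $o(1)$, they can thus be computed as if $Y_k=\theta_k+\sigma Z_k$. Let $\phi$ be the density of $\sigma Z_0$ and let $\bar\Phi(y)=P(\sigma Z_0>y)$. In the Gaussian model the pairs $(\omega_k,Y_k)$ are independent and identically distributed, and
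$$Ee^{\mathrm iS}=\Big(1+\frac{-\bar\Phi(y)/2+\mathrm i\epsilon\phi(y)+o(1)}n\Big)^{n+1}.$$
In the limit we obtain $e^{-\bar\Phi(y)/2}\sin(\epsilon\phi(y))\le C\bar\Phi(y)$. This fails for large $y$, because $\phi(y)/\bar\Phi(y)\to\infty$.

Now let $\sigma<1/(2p)$. Taking $\psi$ close to $2c_0\operatorname{sign}(\cdot)\,g$ makes $\mathcal I$ close to $4c_0^2$, so we can arrange that $\mathcal I<\sigma^{-2}$. Compare independent samples from $g$ and from $g+n^{-1/2}\psi$. Their signals are the constants $0$ and $n^{-1/2}$.

The Hellinger affinity of the two samples tends to $e^{-\mathcal I/8}$. The affinity of the two Gaussian targets tends to the smaller number $e^{-1/(8\sigma^2)}$. Randomization cannot decrease the affinity, and the affinity is uniformly continuous in total variation. This is a contradiction. □
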